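# Recurrent Designs and Universal Consistency for Discretely Observed Functional Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Continuous random curves are observed without noise at finitely many points each. The points are independent of the curves and have a known law. We show that the integrated halfspace depth of a fixed function can be estimated consistently for every distribution of the curves if and only if the design is recurrent: for each set of positive Lebesgue measure, almost surely infinitely many curves are observed in that set. Hence no deterministic design admits such an estimator, however fine its grids. The same criterion governs the integral of the mean function when first moments are bounded. Without recurrence, the integral of a bounded Borel functional of the marginals is estimable only if that functional is weakly continuous. The infimal halfspace depth, in contrast, is estimable whenever the grids become dense.

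**Keywords:** data depth, functional data, observation design, universal consistency, weak continuity
**MSC:** 62G05, 62G20, 62R10

## 1. Introduction: Fixed and Random Observation Points

Functional data are recorded on grids, and are usually interpolated before they are analysed. Nagy et al. (2016a) justified this practice for weakly continuous statistics, by showing that the empirical measure of the interpolants converges weakly when the grids become dense. They also exhibited three failures of interpolation: for the mean when the first moment is discontinuous, for integrated depth when the marginals have atoms, and for infimal depth.

These examples concern one estimator. We ask whether another estimator could succeed, or whether discretisation has removed information that is needed. The answer depends on the design, and the fineness of the grids does not decide it. For integrated halfspace depth, one uniformly distributed point per curve is enough, while no deterministic array is.

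Consistency of integrated depth for discretely observed curves has also been studied by Claeskens et al. (2014), Nagy and Ferraty (2019) and Elías and Nagy (2024). These works give sufficient conditions for particular estimators and, to our knowledge, rely on some continuity of the marginals. For the mean, Nagy and Gijbels (2017) prove laws of large numbers, and Cai and Yuan (2011) show that common and independent designs have different minimax rates under smoothness assumptions. Here the paths are merely continuous, and the design determines whether consistency is possible at all.

The closest question in spirit is that of Hanneke (2021), who characterises the input processes that permit universal learning. There the loss is measured along the process itself, whereas our target is an integral against a prescribed measure. Our lower bounds are stagewise constructions of the kind used by Nobel (1999). Our upper bounds use a selection lemma that is essentially due to Tsirelson (2006).

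Section 2 gives the general results. Sections 3 and 4 apply them to the mean and to depth. The longer proofs are in the Supplementary Material.

## 2. Estimability under Discrete Design

Let $C=C^K([0,1])$ be the space of continuous $\mathbb R^K$-valued functions, and let $X_1,X_2,\dots$ be independent copies of $X\sim P\in\mathcal P(C)$. Write $P_t$ for the law of $X(t)$, and $Q-y$ for the image of a measure $Q$ under $z\mapsto z-y$. Lebesgue measure is $\lambda$, the law of a random element is $\mathcal L(\cdot)$, and $|s|_{\mathbb Z}$ is the distance from $s$ to the integers.

A **design** is a sequence of non-empty finite random sets $S_n\subset[0,1]$, called rows, that is independent of the curves. The rows may depend on each other. The usual denseness condition is

$$\sup_{t\in[0,1]}\operatorname{dist}(t,S_n)\to0\quad\text{in probability}.\tag{D}$$

An estimator $\hat\theta_n$ is a measurable function of $(S_i,X_i|_{S_i})_{i\le n}$ and of independent auxiliary randomisation. It may use the law of the design. A functional $\theta(P)$ is **estimable** if some sequence $\hat\theta_n$ converges to it in probability for every $P$. It is **strongly estimable** if the convergence can be made almost sure.

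Fix $\mu\in\mathcal P([0,1])$. For a Borel map $\Psi:\mathcal P(\mathbb R^K)\to[0,1]$ and $x\in C$, put

$$\theta_\Psi(x;P)=\int\Psi\big(P_t-x(t)\big)\,\mu(dt).$$

Estimability does not depend on $x$, since $x$ can be subtracted from the data. We call the design **recurrent** if

$$\mathsf P(S_n\cap A\ne\emptyset\text{ for infinitely many }n)=1\quad\text{for every Borel }A\text{ with }\mu(A)>0.\tag{R}$$

**Lemma 1.** *Let $\mu=\lambda$, and read sums modulo 1.*

*(i) (R) fails for every deterministic design.*

*(ii) (R) holds if the rows are independent and each contains a point drawn from a fixed, almost everywhere positive density.*

*(iii) (R) holds if $S_n=U+D_n$, where $U$ is uniform and the deterministic sets $D_n$ satisfy (D).*

*(iv) Let $S_n=\{j/n+\sigma_nU_{j,n}:1\le j\le n\}$, with $U_{j,n}$ independent and uniform on $[-1,1]$, and with $n\sigma_n\in(0,1/2]$ non-increasing. Then (R) holds if and only if $\sum n\sigma_n=\infty$.*

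*Proof.* For (i), take $A=[0,1]\setminus\bigcup S_n$. Part (ii) is the second Borel–Cantelli lemma.

For (iii), the set $D=\bigcup_{n\ge N}D_n$ is dense for each $N$. If the complement $B$ of $A-D$ had positive measure, then $A-B$ would contain an interval by Steinhaus' theorem. It would therefore meet $D$, which is impossible.

For (iv), the row $S_n$ lies in $W_n=\{t:|nt|_{\mathbb Z}\le n\sigma_n\}$, which has measure $2n\sigma_n$. If the series converges, the complement of $\bigcup_{n\ge N}W_n$ violates (R) for large $N$. If it diverges, Khintchine's theorem (Harman, 1998, Chapter 2) says that almost every $t$ lies in infinitely many $W_n$. Thus $\sum\lambda(A\cap W_n)=\infty$ whenever $\lambda(A)>0$. Averaging over the $n$ points of a row gives

$$\mathsf P(S_n\cap A\neq\emptyset)\ge\frac{\lambda(A\cap W_n)}{2n\sigma_n}\ge\lambda(A\cap W_n),$$

and the second Borel–Cantelli lemma applies. $\square$

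We call $\Psi$ an **envelope functional** if

$$\Psi(Q)=\Phi\big(\psi_1(Q),\dots,\psi_r(Q)\big),\qquad\psi_s(Q)=\inf_{l\in\mathbb N}\int g_{s,l}\,dQ,$$

with $\Phi$ continuous on $[0,1]^r$ and $g_{s,l}:\mathbb R^K\to[0,1]$ Borel. The main result is proved in Sections S.1 and S.2.

**Theorem 1.** *Let $x\in C$.*

*(i) If (R) fails and $\Psi$ is not weakly continuous, then $\theta_\Psi(x;\cdot)$ is not estimable.*

*(ii) If (R) holds and $\Psi$ is an envelope functional, then $\theta_\Psi(x;\cdot)$ is estimable. If the rows are also independent, it is strongly estimable.*

Let $\tilde P_n$ be the empirical measure of the piecewise linear interpolants. The next result is a converse to the weak continuity method of Nagy et al. (2016a).

**Corollary 1.** *Suppose that (D) holds and (R) fails. Then $\theta_\Psi(x;\cdot)$ is estimable if and only if $\Psi$ is weakly continuous, in which case $\theta_\Psi(x;\tilde P_n)$ is consistent.*

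*Proof.* Necessity is Theorem 1(i). Under (D), the uniform interpolation error of $X_n$ tends to zero in probability. Hence so does the bounded Lipschitz distance from $\tilde P_n$ to the empirical measure of the complete curves, and $\tilde P_n\to P$ weakly in probability. For continuous $\Psi$, the map $\theta_\Psi(x;\cdot)$ is weakly continuous by dominated convergence. $\square$

Theorem 1(ii) uses the law of the design, and it needs independent rows for almost sure convergence. Neither requirement can simply be removed. In the following examples, verified in Section S.3, $\mu=\lambda$ and $\Psi$ is any functional that is not weakly continuous.

**Example 1.** Consider the designs $S_n=\{T_n\}\cup\{1/n,\dots,n/n\}$, where the $T_n$ are independent, each is constant or uniform, and infinitely many are uniform. All satisfy (D) and (R). No single sequence of estimators of $\theta_\Psi(x;P)$ is consistent for all $P$ under all of these designs.

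**Example 2.** In Lemma 1(iii), let the $D_n$ be disjoint, with $1$ and all their elements linearly independent over $\mathbb Q$. Then (D) and (R) hold, but $\theta_\Psi(x;\cdot)$ is not strongly estimable.

Beyond envelope functionals, the dependence within a row matters. Extend continuous random functions by $Y(t)=Y(1)$ for $t>1$, and let $U$ be uniform on $[0,1]$ and independent of $Y$. We say that $\Psi$ is **stable under blurring** if, for every such $Y$,

$$\int_0^1\Psi\big(\mathcal L(Y(t+hU))\big)\,dt\to\int_0^1\Psi\big(\mathcal L(Y(t))\big)\,dt\quad\text{as }h\downarrow0.\tag{B}$$

**Theorem 2.** *Let $\Psi$ be upper semicontinuous for weak convergence.*

*(i) Let $\mu=\lambda$ and $S_n=\{U_n+j/m_n \bmod 1:1\le j\le m_n\}$, with independent uniform $U_n$ and arbitrary deterministic $m_n\ge1$. Then $\theta_\Psi(x;\cdot)$ is estimable if and only if (B) holds, and in that case it is strongly estimable.*

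*(ii) Let the rows be independent, and let the sets $S_n\times S_n$ satisfy (R) with respect to $\mu\otimes\mu$. There are estimators such that, for every $P$, almost surely $\hat\theta_n(x)\to\theta_\Psi(x;P)$ for all $x\in C$. The convergence is uniform in $x$ if, for $\mu$-almost every $t$,*

$$\sup_{y\in\mathbb R^K}|\Psi(Q-y)-\Psi(P_t-y)|\to0\quad\text{as }Q\to P_t\text{ weakly}.\tag{1}$$

The proof is in Section S.4. For $\mu=\lambda$, part (ii) applies as soon as each curve is observed at two points, drawn independently from a fixed positive density.

## 3. Application to the Mean Function

In this section consistency is required only on the model $\mathcal M=\{P:\sup_t\mathsf E\|X(t)\|<\infty\}$.

**Theorem 3.** *The vector $\int\mathsf EX(t)\,\mu(dt)$ is estimable on $\mathcal M$ if and only if (R) holds. In particular, $\mathsf EX(t_0)$ is estimable on $\mathcal M$ if and only if almost surely $t_0\in S_n$ for infinitely many $n$.*

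The proof is in Section S.5.

**Example 3.** For $S_n=\{1/n,\dots,n/n\}$, the value $\mathsf EX(t_0)$ is estimable on $\mathcal M$ exactly at the rational $t_0\in(0,1]$, and $\int_0^1\mathsf EX(t)\,dt$ is not estimable. So at $t_0=0$, where the average of interpolants fails in Example 1 of Nagy et al. (2016a), every estimator fails for some $P\in\mathcal M$. With independent uniform observation points, the integral is estimable and no single value $\mathsf EX(t_0)$ is.

## 4. Application to Integrated and Infimal Depth

Let $\mu=\lambda$. Let $D_K(y;Q)\in[0,1]$ be a non-constant Borel depth on $\mathbb R^K$, invariant under translations and positive scalings. Its integrated version is

$$D(x;P)=\int_0^1D_K(x(t);P_t)\,dt=\theta_\Psi(x;P),\qquad\Psi=D_K(0;\cdot).$$

The halfspace depth is $hD(y;Q)=\inf_{\|w\|=1}Q\{z:\langle w,z-y\rangle\ge0\}$. The simplicial depth $sD(y;Q)$ is the probability that $y$ lies in the convex hull of $K+1$ independent draws from $Q$. The infimal halfspace depth is $ID(x;P)=\inf_thD(x(t);P_t)$.

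**Theorem 4.** *Let $x\in C$.*

*(i) If (R) fails, then $D(x;\cdot)$ is not estimable, for any $D_K$ as above.*

*(ii) The integrated halfspace depth is estimable if and only if (R) holds. For $K=1$ the same is true of the integrated simplicial depth, the Fraiman–Muniz depth and the modified band depths.*

*(iii) For $K\ge2$, the integrated simplicial depth is strongly estimable under the designs of Theorem 2(ii), but not estimable under those of Theorem 2(i).*

*(iv) Under (D), $ID(x;\cdot)$ is strongly estimable.*

*Proof.* (i) If $\Psi$ were weakly continuous, then $\Psi(\mathcal L(Z))=\Psi(\mathcal L(Z/k))\to\Psi(\delta_0)$ for every $Z$, and $D_K$ would be constant. Theorem 1(i) applies.

(ii) The map $w\mapsto Q\{z:\langle w,z\rangle\ge0\}$ is upper semicontinuous. Its infimum may therefore be taken over a fixed countable dense set of directions, so $hD(0;\cdot)$ is an envelope functional. The other three depths are built from continuous functions of $Q(-\infty,0)$ and $Q(0,\infty)$. Now use Theorem 1(ii) and part (i).

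(iii) By the portmanteau theorem, $sD(0;\cdot)$ is upper semicontinuous. It remains to disprove (B). Let $Y(t)=\zeta\,(1,t,0,\dots,0)$, where $\zeta$ is a fair random sign. The convex hull of $K+1$ points $\zeta_i(1,v_i,0,\dots,0)$ misses the origin exactly when some affine function has strict sign $\zeta_i$ at $v_i$ for every $i$. This allows $2$ sign patterns if the $v_i$ coincide, and $2(K+1)$ if they are distinct. So the left side of (B) tends to $1-(K+1)2^{-K}$, while the right side is $1-2^{-K}$.

(iv) Condition (D) holds almost surely along a subsequence, so almost surely every open subinterval of $(0,1)$ meets infinitely many rows. Enumerate all pairs $(J_k,w_k)$ of a rational open subinterval and a direction from the dense set above. From each of the first $M$ rows $S_i$ meeting $J_k$, take the smallest point $t\in J_k$ and record $\mathbb I[\langle w_k,X_i(t)-x(t)\rangle\ge0]$. Let $\hat p_{k,M}$ be the average of these indicators.

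Given the design, Hoeffding's inequality and the Borel–Cantelli lemma show that $\hat p_{k,M}$ minus its conditional mean tends to zero almost surely, uniformly in $k\le M$. All the conditional means are at least $ID(x;P)$. The map $t\mapsto\mathsf P(\langle w,X(t)-x(t)\rangle\ge0)$ is upper semicontinuous, so for each $\varepsilon>0$ some $k$ has all its conditional means below $ID(x;P)+\varepsilon$. Hence $\min_{k\le M}\hat p_{k,M}\to ID(x;P)$ almost surely. At sample size $n$, use the largest available $M$. $\square$

For complete curves, sample integrated halfspace depth is universally consistent (Nagy et al., 2016b), and sample infimal depth is not (Gijbels and Nagy, 2015). On deterministic grids satisfying (D), with all estimators allowed, the order is reversed. The infimal inconsistency in Example 5 of Nagy et al. (2016a) can be repaired, while the integrated one in their Example 4 has no universal remedy.

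If $P_t$ charges no hyperplane, then (1) holds for $hD$ and $sD$ (Dümbgen, 1992; Nagy et al., 2016b). Under the designs of Theorem 2(ii), our estimator thus keeps the known uniform consistency for such marginals, and is also pointwise consistent for every other $P$. We do not determine the exact class of designs for $sD$ with $K\ge2$.

**Example 4.** Perturb the points $j/n$ as in Lemma 1(iv), with $\sigma_n=n^{-2}(\log n)^{-a}$ for large $n$. The integrated halfspace depth is strongly estimable if $a\le1$, and is not estimable if $a>1$.

## Supplementary Material

In all lower bounds we take $x=0$ and write $\theta(P)=\theta_\Psi(0;P)$.

### S.1. Proof of Theorem 1(i)

**A sequence of marginals.** We first find $\varepsilon>0$, weights $\eta_k\in(0,1)$ and laws $Q_k'\to Q$ such that

$$|\Psi(Q_k)-\Psi(Q)|\ge\varepsilon,\qquad Q_k=\eta_kQ+(1-\eta_k)Q'_k.$$

Since $\Psi$ is discontinuous, there are $R_k\to R$ with $|\Psi(R_k)-\Psi(R)|>2\varepsilon$. Suppose that for each $k$ some $\eta_k\in(0,1)$ satisfies

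$$|\Psi(\eta_kR+(1-\eta_k)R_k)-\Psi(R_k)|<\varepsilon.$$

Then take $Q=R$ and $Q_k'=R_k$. Otherwise this inequality fails for some index $l$ and all weights. In that case take $Q=R_l$, $Q_k'=(1-1/k)R_l+R/k$ and $\eta_k=1/2$.

By Skorokhod's theorem there are $Z_k'\sim Q_k'$ and $Z\sim Q$ with $Z_k'\to Z$ almost surely. Let $B_k$ be independent Bernoulli$(\eta_k)$ variables, independent of these. Put $Z_k=Z$ if $B_k=1$, and $Z_k=Z'_k$ otherwise. Then $Z_k\sim Q_k$ and $Z_k\to Z$.

**A coupling.** Given continuous functions $0=u_0\le u_1\le\dots\le1$ with limit $u_\infty$, define

$$X(t)=Z+\sum_{l\ge1}\big(u_l(t)-u_{l-1}(t)\big)(Z_l-Z).$$

The tail from index $k$ is bounded by $\sup_{l\ge k}\|Z_l-Z\|$, so $X$ is continuous. Define $X^{(k)}$ in the same way, with $u_l$ replaced by $1$ for $l\ge k$. Let $P$ and $P^{(k)}$ be their laws. The law $P^{(k)}$ depends only on $u_1,\dots,u_{k-1}$.

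Generate both samples from the same independent copies of $(Z,(Z_l'),(B_l))$. Write $\hat\theta_n$ and $\hat\theta_n^{(k)}$ for the two values of a given estimator. Let $H_{k,a}$ be the event, of positive probability, that $B_k=1$ in the first $a$ copies. For $\gamma>0$ set

$$e(k,a,n)=\mathsf P\big(|\hat\theta^{(k)}_n-\theta(P^{(k)})|>\gamma\mid H_{k,a}\big).$$

For a consistent estimator, $e(k,a,n)\to0$ as $n\to\infty$.

**Lemma S.1.** *Let $F$ be an event determined by the design. Suppose that on $F$ we have $u_\infty=u_{k-1}$ on $S_1\cup\dots\cup S_a$, and $u_k=1$ on $S_{a+1}\cup\dots\cup S_n$. Then*

$$\mathsf P\big(F,\ |\hat\theta_n-\theta(P^{(k)})|\le\gamma\big)\ge\mathsf P(F)-e(k,a,n).$$

*Proof.* Where $u_k=1$, we have $X^{(k)}=X$. Where $u_\infty=u_{k-1}$, the value of $X$ does not involve $B_k$, and $X^{(k)}=X$ if $B_k=1$. So, given a design in $F$, the data from $P$ are independent of $H_{k,a}$, and on that event they coincide with the data from $P^{(k)}$. The left side therefore equals $\mathsf P(F,\,|\hat\theta^{(k)}_n-\theta(P^{(k)})|\le\gamma\mid H_{k,a})$, and $F$ is independent of $H_{k,a}$. $\square$

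**The construction.** Suppose that (R) fails and $\hat\theta_n$ is consistent for every law. By inner regularity, there are a compact $A$ with $\mu(A)>0$ and an integer $a$ such that

$$E=\{S_n\cap A=\emptyset\text{ for all }n>a\}$$

has positive probability. Put $\gamma=\varepsilon\mu(A)/3$, $\rho=\operatorname{dist}(\cdot,A)$ and $u_k=\min(1,\rho/r_k)$, with $r_k$ chosen recursively from $r_0=1$ and $n_0=a$.

Given $r_1,\dots,r_{k-1}$, choose $n_k>n_{k-1}$ with $e(k,a,n_k)<1/k$. Then choose $0<r_k<r_{k-1}/2$ so small that

$$F_k=\{\text{no }t\in S_1\cup\dots\cup S_{n_k}\text{ has }0<\rho(t)<r_k\}$$

has probability at least $1-1/k$.

On $E\cap F_{k-1}\cap F_k$, the points of the first $a$ rows have $\rho=0$ or $\rho\ge r_{k-1}$, so $u_\infty=u_{k-1}$ there. The points of rows $a+1,\dots,n_k$ have $\rho\ge r_k$, so $u_k=1$ there. Lemma S.1 gives

$$\liminf_k\mathsf P\big(|\hat\theta_{n_k}-\theta(P^{(k)})|\le\gamma\big)\ge\mathsf P(E)>0.$$

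However, $X=Z$ and $X^{(k)}=Z_k$ on $A$, and the two functions agree on $\{\rho\ge r_k\}$. For large $k$, therefore,

$$|\theta(P^{(k)})-\theta(P)|\ge\varepsilon\mu(A)-\mu(0<\rho<r_k)>2\gamma.$$

This contradicts consistency at $P$. $\square$

### S.2. Proof of Theorem 1(ii)

The next lemma is a finite-horizon form of Lemma 3.7 of Tsirelson (2006). We prove it by the filling scheme (Rost, 1971), which gives an explicit rule. The proof applies unchanged on $[0,1]^2$.

**Lemma S.2.** *Assume (R). Let $\pi\ll\mu$ be a probability measure, $a\ge0$ an integer and $\delta>0$. There are an integer $b>a$ and a point $T\sim\pi$, determined by $S_{a+1},\dots,S_b$ and auxiliary randomisation, such that $\mathsf P(T\in S_{a+1}\cup\dots\cup S_b)\ge1-\delta$.*

*Proof.* List the points of $S_{a+1},S_{a+2},\dots$ row by row as $\tau_1,\tau_2,\dots$. Define a stopping index $N$ recursively, starting from $\pi_0=\pi$. At step $k$, let $\alpha_k=\mathsf P(N\ge k,\tau_k\in\cdot)$. On $\{N\ge k\}$, stop with probability

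$$\frac{d(\alpha_k\wedge\pi_{k-1})}{d\alpha_k}(\tau_k),$$

and put $\pi_k=\pi_{k-1}-\alpha_k\wedge\pi_{k-1}$.

Then $\pi_k=\pi-\mathsf P(N\le k,\tau_N\in\cdot)$ has mass $\mathsf P(N>k)$. It is singular to $\mathsf P(N>k,\tau_k\in\cdot)=\alpha_k-\alpha_k\wedge\pi_{k-1}$. Choose $A_k$ carrying $\pi_k$ and null for the latter measure. The set $A=\bigcap A_k$ carries $\lim\pi_k$, so $\pi(A)\ge\mathsf P(N=\infty)$. On $\{N=\infty\}$, almost surely no $\tau_k$ lies in $A$. Thus (R) forces $\mathsf P(N=\infty)=0$.

Take $k$ with $\mathsf P(N>k)\le\delta$, and put $b=a+k$. Set $T=\tau_N$ if $N\le k$. Otherwise draw $T$ from $\pi_k$, normalised. $\square$

**Selecting a sample.** Let $M$ run through the powers of two. Let $\mu_j$, $j\le M$, be the image of the uniform law on $((j-1)/M,j/M)$ under the quantile function of $\mu$. Then $\mu=M^{-1}\sum\mu_j$. Since dyadic averages converge in $L^1$, every bounded Borel $h$ satisfies

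$$\omega_M(h):=\frac1M\sum_j\iint|h(s)-h(t)|\,\mu_j(ds)\mu_j(dt)\to0.$$

Apply Lemma S.2 with $\delta=M^{-4}$ on $M^3$ consecutive disjoint blocks of rows. This yields $T_{j,i}\sim\mu_j$ for $j\le M$ and $i\le M^2$. Let $Y_{j,i}=(X_\nu-x)(T_{j,i})$, where $\nu$ is the first row of the block containing $T_{j,i}$, or the first row of the block if there is none.

All the $Y_{j,i}$ are observed, except with probability at most $1/M$. By the Borel–Cantelli lemma, the exception occurs for only finitely many $M$, and then we set the estimator to zero. Each $M$ requires a deterministic number of curves. At sample size $n$ we use the largest available $M$.

**Estimating one envelope.** Put $Q_t=P_t-x(t)$, $f_l(t)=\int g_l\,dQ_t$ and $f=\inf_lf_l$. Define

$$\hat\psi_j=\min_{l\le M}\frac1{M^2}\sum_ig_l(Y_{j,i}),\qquad\psi_j^*=\min_{l\le M}\frac1{M^2}\sum_if_l(T_{j,i}).$$

Given the design and the randomisation, the $Y_{j,i}$ are independent with laws $Q_{T_{j,i}}$. Bounding a maximum by the square root of a sum of squares gives

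$$\mathsf E|\hat\psi_j-\psi_j^*|\le M^{-1/2}.\tag{2}$$

For $L\le M$, the value $\psi^*_j$ is at least the average of the $f(T_{j,i})$, and at most the minimum restricted to $l\le L$. Hence, for every $t$,

$$|\psi_j^*-f(t)|\le\min_{l\le L}f_l(t)-f(t)+\sum_{h\in\{f,f_1,\dots,f_L\}}\frac1{M^2}\sum_i|h(T_{j,i})-h(t)|.\tag{3}$$

Integrate against $\mu_j$, average over $j$ and take expectations. The last sum becomes $\sum_h\omega_M(h)$, whatever the dependence among the $T_{j,i}$. Letting $M\to\infty$ and then $L\to\infty$, we obtain

$$\frac1M\sum_j\int|\hat\psi_j-f|\,d\mu_j\to0\quad\text{in mean}.\tag{4}$$

If the rows are independent, the $Y_{j,i}$ are unconditionally independent with laws $\int Q_t\,\mu_j(dt)$. Replace $\psi_j^*$ by the deterministic value $\min_{l\le M}\int f_l\,d\mu_j$. Then (2) still holds and is summable over $M$. Inequality (3) holds with integrals against $\mu_j$ in place of the averages over $i$. So the convergence in (4) is almost sure.

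Apply this to each of $\psi_1,\dots,\psi_r$. By uniform continuity of $\Phi$, the estimator $M^{-1}\sum_j\Phi(\hat\psi_{1,j},\dots,\hat\psi_{r,j})$ converges to $\theta_\Psi(x;P)$ in the asserted sense. $\square$

### S.3. Verification of Examples 1 and 2

Use the coupling of Section S.1 with $\gamma=\varepsilon/5$. In both examples we arrange that $\lambda(u_k\ne u_{k-1})\le\gamma2^{-k}$. Then $X=Z$ and $X^{(k)}=Z_k$ outside a set of measure at most $\gamma$, so

$$|\theta(P^{(k)})-\theta(P)|\ge3\gamma.\tag{5}$$

**Example 1.** Suppose one estimator works for all the designs. Put $n_0=0$ and $a_k=n_{k-1}+1$. At stage $k$, the laws of $T_1,\dots,T_{n_{k-1}}$ and the functions $u_1,\dots,u_{k-1}$ are fixed.

Temporarily let all later $T_n$ be uniform, and choose $n_k>a_k$ with $e(k,a_k,n_k)<1/k$. By Fubini's theorem, we can freeze $T_{a_k+1},\dots,T_{n_k}$ at constants that preserve this inequality. Keep $T_{a_k}$ uniform. Choose $u_k\ge u_{k-1}$ equal to $1$ at the frozen points and on the grids of the first $n_k+1$ rows, with $\lambda(u_k\ne u_{k-1})\le\gamma2^{-k}$.

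The resulting design belongs to the family. For $k\ge2$, the hypothesis of Lemma S.1 holds with $(a,n)=(a_k,n_k)$ unless one of $T_{a_1},\dots,T_{a_k}$ lies in $\{u_\infty\ne u_{k-1}\}$. This has probability at most $k2^{1-k}$. So $\mathsf P(|\hat\theta_{n_k}-\theta(P^{(k)})|\le\gamma)\to1$, which by (5) contradicts consistency at $P$.

**Example 2.** The argument is in the spirit of Rudin's (1964) divergent Riemann sums. Suppose $\hat\theta_n$ is strongly consistent. Let stage $k$ begin after row $n_{k,0}$, where $n_{1,0}=1$, and let $N_k$ be the number of points in the first $n_{k,0}$ rows. Choose an integer $J=J_k\ge2^kN_k/\gamma$. Then choose $n_{k,0}<n_{k,1}<\dots<n_{k,J-1}=:n_{k+1,0}$ with

$$e(k,n_{k,j-1},n_{k,j})<\frac1{kJ}.$$

Rows $1,\dots,n_{k,0}$ form block $0$, and rows $n_{k,j-1}+1,\dots,n_{k,j}$ form block $j$.

By Kronecker's theorem, some $q\in\mathbb N$ satisfies $|qs-j/J|_{\mathbb Z}\le1/(8J)$ whenever $s\in D_n$ and $n$ is in block $j$. Let $g$ be continuous, 1-periodic and $[0,1]$-valued, equal to $1$ for $|s|_{\mathbb Z}\le1/(4J)$ and to $0$ for $|s|_{\mathbb Z}\ge1/(2J)$. Put $u_k(t)=\max(u_{k-1}(t),g(qt))$, so that $\lambda(u_k\neq u_{k-1})\le1/J$.

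The events $E_j=\{|qU+j/J|_{\mathbb Z}\le1/(8J)\}$, $1\le j<J$, are disjoint, and each has probability $1/(4J)$. On $E_j$ we have $u_k=1$ on block $j$, and $u_k=u_{k-1}$ on all earlier blocks. Also $u_\infty=u_k$ on all these blocks, except with probability at most $\sum_{l>k}N_l/J_l\le2^{-k}$. Summing Lemma S.1 over $j$ gives

$$\mathsf P\big(|\hat\theta_{n_{k,j}}-\theta(P^{(k)})|\le\gamma\text{ for some }j\big)\ge\frac{J-1}{4J}-2^{-k}-\frac1k\to\frac14.$$

By (5), this contradicts almost sure convergence at $P$. $\square$

### S.4. Proof of Theorem 2

**Necessity in (i).** For $V\ge0$ independent of $Y$, put $b(V)=\int_0^1\Psi(\mathcal L(Y(t+V)))\,dt$. By Fatou's lemma, $b$ is upper semicontinuous in the law of $V$. If (B) fails, there are thus $Y$ and $\varepsilon>0$ with $b(hU)<b(0)-3\varepsilon$ for arbitrarily small $h$.

Choose such values $h_l$ with $\sum h_l\le\varepsilon$. By upper semicontinuity, we can let them decrease so fast that

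$$b(V_k)<b(0)-3\varepsilon\quad\text{for all }k,\qquad V_k=\sum_{l\ge k}h_lU'_l,$$

where the $U_l'$ are independent and uniform on $[0,1]$.

Let $W_l$ be independent Brownian motions, and let $G$ be the standard normal distribution function. For integers $N_l,L_l$ to be chosen, put

$$\xi_l(t)=G\big(W_l(L_l|N_lt|_{\mathbb Z}+1)-W_l(L_l|N_lt|_{\mathbb Z})\big).$$

This process is continuous, has period $1/N_l$, and has uniform marginals. Its values at points $t_i$ are independent if the numbers $|N_lt_i|_{\mathbb Z}$ are pairwise at least $1/L_l$ apart.

Put $\phi_k=\sum_{l<k}h_l\xi_l$ and $\phi=\sum_lh_l\xi_l$. Conditionally on $(\xi_l)$, let $P$ be the law of $t\mapsto Y(t+\phi(t))$, and let $P^{(k)}$ be the law of $t\mapsto Y(t+\phi_k(t)+V_k)$. The laws of $\phi(t)$ and $\phi_k(t)$ do not depend on $t$ and are carried by $[0,\varepsilon]$. A shift by at most $\varepsilon$ changes the integral over $[0,1]$ of a $[0,1]$-valued function by at most $\varepsilon$. So Fubini's theorem gives

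$$\mathsf E\theta(P)\ge b(0)-\varepsilon,\qquad\mathsf E\theta(P^{(k)})<b(0)-2\varepsilon.$$

Suppose $\hat\theta_n$ is consistent, and truncate it to $[0,1]$. Given $(N_l,L_l)_{l<k}$, dominated convergence provides $n_k>n_{k-1}$ with $\mathsf E\hat\theta_{n_k}^{(k)}<b(0)-2\varepsilon$. Set $N_k=m_1\cdots m_{n_k}$. Take $L_k$ so large that, on an event $F_k$ of probability at least $1-2^{-k}$, the numbers $|N_kU_i|_{\mathbb Z}$, $i\le n_k$, are pairwise at least $1/L_k$ apart.

Condition on $\phi_k$ and on shifts $(U_i)$ in $\bigcap_{l\ge k}F_l$. Then $\phi-\phi_k$ is constant on each of $S_1,\dots,S_{n_k}$, and these constants are independent copies of $V_k$. Thus the data from $P$ and from $P^{(k)}$ have the same conditional law. It follows that

$$\mathsf E\hat\theta_{n_k}\le b(0)-2\varepsilon+2^{1-k}.$$

This contradicts $\mathsf E\hat\theta_n\to\mathsf E\theta(P)$.

**Lipschitz approximation.** Both positive statements combine semicontinuity with an error bound that is available to the statistician, as in Dembo and Peres (1994). For finite measures, let $d(Q,R)$ be the distance between their characteristic functions in $L^2$ of the standard Gaussian measure. It is invariant under common translations and metrises weak convergence on $\mathcal P(\mathbb R^K)$. Define

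$$\Psi_L(Q)=\sup_{R\in\mathcal P(\mathbb R^K)}\{\Psi(R)-L\,d(Q,R)\}.$$

This map is $L$-Lipschitz, and $\Psi\le\Psi_L\le1$ on probability measures. For these, only $R$ with $d(Q,R)\le1/L$ matter in the supremum. Hence

$$\limsup\Psi_{L_k}(Q_k)\le\Psi(Q)\quad\text{if }Q_k\to Q\text{ in }\mathcal P(\mathbb R^K)\text{ and }L_k\to\infty.\tag{6}$$

**Sufficiency in (i).** Choose $T_i$ uniformly from $S_i$. These points are independent and uniform on $[0,1]$. Let $M$ be a power of two, $Y=X-x$ and $Y_i=(X_i-x)(T_i)$. For $t\le1-1/M$, put

$$\hat Q_t=M^{-4}\sum_{i\le M^5}\mathbb I[t\le T_i\le t+1/M]\,\delta_{Y_i}.$$

Its mean is $Q_t^M=\mathcal L(Y(t+U/M))$, and $\mathsf E\,d(\hat Q_t,Q_t^M)^2\le M^{-4}$. The estimator $\int_0^{1-1/M}\Psi_M(\hat Q_t)\,dt$ therefore differs from $\int_0^{1-1/M}\Psi_M(Q^M_t)\,dt$ by at most $1/M$ in mean, which is summable. The latter integral has upper limit at most $\theta_\Psi(x;P)$ by (6), and lower limit at least $\theta_\Psi(x;P)$ by (B).

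**Part (ii).** Repeat the selection of Section S.2 for the sets $S_n\times S_n$. This gives independent pairs $(T_{j,i},T'_{j,i})\sim\mu_j\otimes\mu_j$, where both points of a pair belong to one curve. Let $Y_{j,i},Y'_{j,i}$ be the values of that curve, now without subtracting $x$. Let $\hat P_j$ be the empirical measure of $(Y_{j,i})_{i\le M^2}$, and put

$$\hat v_M=M^{-3}\sum_{j,i}d(\delta_{Y_{j,i}},\delta_{Y'_{j,i}}),\qquad v_M=\mathsf E\hat v_M,\qquad\bar P_j=\int P_t\,\mu_j(dt).$$

The function $(s,t)\mapsto\mathsf E\,d(\delta_{X(s)},\delta_{X(t)})$ is continuous and vanishes on the diagonal. The $\mu_j$ are carried by intervals of total length at most $1$. Thus $v_M\to0$. By Jensen's inequality,

$$\frac1M\sum_j\int d(\bar P_j,P_t)\,\mu_j(dt)\le v_M.$$

Variance bounds give $\mathsf E\,d(\hat P_j,\bar P_j)\le1/M$ and $\mathsf E|\hat v_M-v_M|\le1/M$. By Markov's inequality and the Borel–Cantelli lemma, almost surely for all large $M$,

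$$\frac1M\sum_j\int d(\hat P_j,P_t)\,\mu_j(dt)\le r_M:=\hat v_M+M^{-1/2},$$

and $r_M\to0$. The bound $r_M$ is observable. Take $L=r_M^{-1/2}$ and

$$\hat\theta(x)=\frac1M\sum_j\int\Psi_L\big(\hat P_j-x(t)\big)\,\mu_j(dt).$$

Eventually $\sup_x|\hat\theta(x)-\theta_{\Psi_L}(x;P)|\le r_M^{1/2}$. By (6) and dominated convergence, $\theta_{\Psi_L}(x;P)\to\theta_\Psi(x;P)$ for every $x$.

Under (1), $\sup_y(\Psi_L-\Psi)(P_t-y)\to0$ for $\mu$-almost every $t$. Dominated convergence along an arbitrary sequence of functions $x$ then gives uniformity. $\square$

### S.5. Proof of Theorem 3

Suppose (R) fails. Let $e_1$ be the first coordinate vector and $U$ a uniform variable. In Section S.1, take $Z=0$, $Z'_k=k\,\mathbb I[U\le1/k]\,e_1$ and $\eta_k=1/2$, and let $\Psi(Q)$ be the mean of the first coordinate. All marginals of $P$ and $P^{(k)}$ have first absolute moment at most $1/2$, and $\Psi$ takes values in $[0,1/2]$ on them. Since $\Psi(Q_k)-\Psi(Q)=1/2$, the construction applies unchanged and stays within $\mathcal M$.

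Suppose (R) holds. With $x=0$ in Section S.2, use the estimator $M^{-3}\sum_{j,i}Y_{j,i}$. Apply (4) to each rescaled coordinate of $y\,\mathbb I[\|y\|\le c]$. This shows that the truncated average converges in probability to the truncated target. The remainders of the estimator and of the target both have expected norm at most

$$\int\mathsf E\big(\|X(t)\|\,\mathbb I[\|X(t)\|>c]\big)\,\mu(dt).$$

This bound does not depend on $M$ and tends to zero as $c\to\infty$. The last assertion of the theorem is the case $\mu=\delta_{t_0}$. $\square$
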